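# Embedding Noisy Parities Into Gaussian Space Without Fourier Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Klivans and Kothari proved that agnostically learning halfspaces on the Gaussian distribution to error $\epsilon$ takes time $n^{\Omega(\log(1/\epsilon))}$, assuming that learning $k$-sparse parities with noise takes time $n^{\Omega(k)}$. We give a short, elementary proof of their theorem. As in the original, the learner may output any efficiently computable hypothesis and need only compete with halfspaces through the origin.

The original proof estimates a correlation by a central limit argument and an analysis of the Fourier spectrum of majority. We change the embedding slightly and give the halfspace an exponentially distributed threshold. The expected correlation then factors over the coordinates and can be computed in a few lines.

**Keywords and phrases** agnostic learning, halfspaces, Gaussian distribution, sparse parities with noise

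## 1 Introduction

An agnostic learner for halfspaces receives arbitrarily labeled examples and must predict almost as well as the best halfspace. When the examples are drawn from the standard Gaussian distribution on $\mathbb{R}^n$, excess error $\epsilon$ can be reached in time $n^{O(1/\epsilon^2)}$ [10, 2]. Klivans and Kothari [12] gave the first representation-independent evidence that time $\mathsf{poly}(n,1/\epsilon)$ is impossible. Their reduction is simple, but the estimate that makes it work is delicate. In this paper we prove their theorem without that estimate.

### 1.1 Learning Sparse Parities With Noise

In the problem $k$-SLPN there is an unknown set $S\subseteq[n]$ with $|S|\le k$. An example is a pair $(x,y)$, where $x$ is uniform in $\{-1,1\}^n$ and $y$ is the parity $\prod_{i\in S}x_i$, flipped independently with probability $\eta<1/2$. The goal is to find $S$ with probability at least $2/3$. We use the hardness assumption of [12].

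▶ **Assumption 1.** *For some constant noise rate $\eta<1/2$, solving $k$-SLPN takes time $n^{\Omega(k)}$.*

### 1.2 Our Results

We give a new proof of the main theorem of [12].

▶ **Theorem 1** (See Theorem 5 for details)**.** *Under Assumption 1, agnostically learning halfspaces on the Gaussian distribution to a sufficiently small error $\epsilon$ takes time $n^{\Omega(\log(1/\epsilon))}$. This holds even for halfspaces through the origin, and for hypotheses of any form, provided the time to evaluate the hypothesis is counted.*

The assumption is used only at $k=\Theta(\log(1/\epsilon))$. The reduction keeps the dimension $n$, has explicit constants, and treats odd and even $|S|$ alike. The only tools it needs are the inequalities of Jensen, Chebyshev and Hoeffding.

### 1.3 Our Techniques

The reduction of [12] turns each bit $x_i$ into a Gaussian $z_i$ by giving it a random magnitude. It then needs a halfspace that has correlation $2^{-O(k)}$ with the label, and it chooses $\mathsf{sign}(\sum_{i\in S}z_i)$. The label is a product over the coordinates, but this halfspace is not. To compare them, the proof approximates each Gaussian by a sum of bits, inserts the exact Fourier coefficients of majority, determines the sign of every term, estimates binomial coefficients, and passes to a limit.

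Our observation is that a *random* halfspace can be a product on average. If $b$ is a standard exponential random variable and $r_i\le 1$ for all $i\in S$, then

$$\Pr_b\Big[\,b>\sum_{i\in S}(1-r_i)\Big]=\prod_{i\in S}e^{r_i-1}.\tag{1}$$

To use (1) we need bounded coordinates, and we need to express a threshold using a halfspace through the origin. One change to the embedding gives both. To test whether $j\in S$, the reduction of [12] deletes coordinate $j$. We instead replace it by a fresh Gaussian $z_j$ and use this as the unit of length, so that $r_i=z_i/z_j$. We store the bit $x_i$ only when $|r_i|<1$. If a relevant bit is not stored, the label is random and contributes nothing to the correlation. If all relevant bits are stored, (1) applies.

### 1.4 Related Work

Embedding bits as signs of Gaussians is the idea of Klivans and Kothari [12]. Testing a coordinate by hiding it from the learner is due to Kalai, Klivans, Mansour and Servedio [10]. Lemma 3 below is their argument, included for completeness. Writing a smooth function as an average of threshold functions is a classical device (see Barron [1]), and replacing a threshold by an extra coordinate is folklore. Our contribution is the embedding of Definition 2 and the computation in Lemma 4.

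We know of no earlier proof of Theorem 1 other than the original. The closest later work is by Goel, Karmalkar and Klivans [7], who adapt the reduction to ReLUs and bound the correlation using Hermite expansions.

Quantitatively stronger lower bounds are known in other settings. They hold for statistical query algorithms [5, 6, 3], and for general algorithms under lattice assumptions [4, 13]. Huang and Juba [9] extend the lattice-based bounds to halfspaces through the origin. None of these results is a reduction from SLPN.

## 2 Preliminaries

We write $\gamma_n$ for the standard Gaussian distribution on $\mathbb{R}^n$. A *halfspace* is a function $z\mapsto\mathsf{sign}(\langle w,z\rangle)$ with $w\neq0$. A learner that also competes with nonzero thresholds is in particular a learner for this class, so our results apply to it too. We ignore events of probability zero.

**Agnostic Learning:** Let $\mathcal{D}$ be a distribution of pairs $(z,\ell)\in\mathbb{R}^n\times\{-1,1\}$ with $z\sim\gamma_n$. An algorithm *agnostically learns halfspaces to error $\epsilon$* [8, 11] if, given examples from any such $\mathcal{D}$, it outputs with probability at least $2/3$ a hypothesis $h:\mathbb{R}^n\to\mathbb{R}$ such that
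$$\mathbb{E}|h(z)-\ell|\le\mathbb{E}|c(z)-\ell|+\epsilon\quad\text{for every halfspace } c.$$
For Boolean $h$, the left side is twice the misclassification probability. Clipping $h$ to $[-1,1]$ does not increase its error, so we always do so. Then $|h(z)-\ell|=1-\ell h(z)$, and the guarantee becomes a statement about *correlations*:

$$\mathbb{E}[\ell\, h(z)]\ge\mathbb{E}[\ell\, c(z)]-\epsilon\quad\text{for every halfspace } c.\tag{2}$$

**Running Time:** Real arithmetic and Gaussian sampling have unit cost, and drawing an example costs $n$. We write $T(n,1/\epsilon)$ for the learner's running time and $V$ for the time needed to evaluate its hypothesis at one point.

For $\epsilon\le1/4$, every learner has $T(n,1/\epsilon)=\Omega(n/\epsilon^2)$. To see this, let $\ell$ be $\mathsf{sign}(z_1)$ times an independent $\pm1$ coin of mean $\pm2\epsilon$. By (2), the sign of $\mathbb{E}[h(z)\,\mathsf{sign}(z_1)]$ reveals the direction of the bias, and finding that direction takes $\Omega(1/\epsilon^2)$ tosses.

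## 3 Hardness of Agnostically Learning Halfspaces on the Gaussian Distribution

Fix an instance of $k$-SLPN with hidden set $S$ and noise rate $\eta$. For each $j\in[n]$ we turn its examples into Gaussian examples. The new labels will be pure noise if $j\in S$, and will correlate with a halfspace if $j\notin S$.

▶ **Definition 2** (Lift Relative to a Coordinate)**.** Given an example $(x,y)$, draw $g\sim\gamma_n$ independently and put $a_i=|g_i/g_j|$. Output the pair $(z,\ell)$ defined by

$$z_i=\begin{cases}a_i\,x_i\,g_j&\text{if }a_i<1,\\ g_i&\text{otherwise,}\end{cases}\qquad\qquad \ell=y\cdot\mathsf{sign}(g_j).$$

Let $\mathcal{D}_j$ be the distribution of $(z,\ell)$. Note that $a_j=1$, so $z_j=g_j$.

The lift has two immediate properties.

**(a)** *The marginal of $z$ is $\gamma_n$.* We have $|z_i|=|g_i|$ for all $i$. The sign of $z_i$ is $x_i\,\mathsf{sign}(g_j)$ if $a_i<1$, and $\mathsf{sign}(g_i)$ otherwise. Given the magnitudes $|g_1|,\dots,|g_n|$, these signs are independent and uniform.

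**(b)** *If $a_i\ge1$ for some $i\in S$, then $\mathbb{E}[\ell f(z)\mid g]=0$ for every bounded $f$.* Indeed, flipping $x_i$ while keeping the noise fixed negates $\ell$ and leaves $z$ unchanged.

We first show that a lower bound on the correlation is enough to recover $S$.

▶ **Lemma 3** (From Correlation to SLPN)**.** *Suppose that for every $j\notin S$ some halfspace has correlation at least $2\epsilon$ on $\mathcal{D}_j$. Then $S$ can be found with probability at least $2/3$ by running an agnostic learner with error $\epsilon$ a total of $O(n\log n)$ times, and evaluating its hypotheses on $O(n\log n/\epsilon^2)$ further lifted examples.*

**Proof.** A *trial* for coordinate $j$ proceeds as follows.

1. Run the learner on $\mathcal{D}_j$, which is a valid input by (a), and let $h$ be its output.
2. Average $\ell h(z)$ over $N=\lceil60/\epsilon^2\rceil$ fresh examples from $\mathcal{D}_j$.
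3. Answer "$j\notin S$" if the average is at least $\epsilon/2$, and "$j\in S$" otherwise.

If $j\in S$, then $h$ has correlation $0$ by (b), because $a_j=1$. If $j\notin S$, then by (2) it has correlation at least $\epsilon$ with probability at least $2/3$. By Chebyshev's inequality, the average misses the correlation by $\epsilon/2$ or more with probability at most $4/(N\epsilon^2)\le1/15$.

So a trial is correct with probability at least $3/5$. By Hoeffding's inequality, the majority of $O(\log n)$ trials is wrong with probability at most $1/(3n)$. A union bound over $j$ finishes the proof. ◀

Next we prove the correlation bound.

▶ **Lemma 4.** *If $j\notin S$, some halfspace has correlation at least $(1-2\eta)\,13^{-|S|}$ on $\mathcal{D}_j$.*

**Proof.** If $S$ is empty, take $\mathsf{sign}(z_j)$. Otherwise let $b$ be an independent random variable with $\Pr[b>t]=e^{-t}$ for $t\ge0$, and consider the random halfspace

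$$c_b(z)=\mathsf{sign}\Big(b\,z_j-\sum_{i\in S}(z_j-z_i)\Big).$$

Condition on $g$, and suppose first that $a_i<1$ for all $i\in S$. Then
$$\ell\,c_b(z)=y\cdot\mathsf{sign}\Big(b-\sum_{i\in S}(1-a_ix_i)\Big).$$
By (1), the average of this over $b$ is $y\cdot\big(2\prod_{i\in S}e^{a_ix_i-1}-1\big)$. Now average over the noise and over $x$. Since $\mathbb{E}[y]=0$ and $\mathbb{E}_{x_i}[x_ie^{a_ix_i}]=\sinh a_i$, we get

$$\mathbb{E}[\ell\,c_b(z)\mid g]=2(1-2\eta)\prod_{i\in S}\psi(a_i),\qquad\text{where }\ \psi(a)=\frac{\sinh a}{e}\cdot\mathbf{1}[a<1].\tag{3}$$

If instead $a_i\ge1$ for some $i\in S$, the left side of (3) vanishes by (b), and so does the right side. Thus (3) holds for every $g$.

Given $g_j$, the variables $a_i$ with $i\in S$ are independent and identically distributed. Let $a$ be one of them. By Jensen's inequality,

$$\mathbb{E}\prod_{i\in S}\psi(a_i)=\mathbb{E}\Big[\,\mathbb{E}[\psi(a)\mid g_j]^{|S|}\Big]\ge\big(\mathbb{E}\,\psi(a)\big)^{|S|}.$$

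Here $\mathbb{E}\,\psi(a)$ is a positive absolute constant. Explicitly, a ratio of two independent standard Gaussians is a standard Cauchy variable, and $\sinh a\ge a$, so

$$\mathbb{E}\,\psi(a)\ge\frac1e\int_0^1\frac{2a}{\pi(1+a^2)}\,da=\frac{\ln2}{\pi e}>\frac1{13}.$$

The correlation of $c_b$ therefore exceeds $(1-2\eta)13^{-|S|}$ on average over $b$, and hence for some fixed $b$. ◀

The two lemmas give the theorem.

▶ **Theorem 5** (Hardness of Agnostic Learning of Halfspaces)**.** *Let $k\ge1$, $0\le\eta<1/2$ and $0<\epsilon\le\frac12(1-2\eta)13^{-k}$. Suppose that halfspaces can be agnostically learned on $\gamma_n$ to error $\epsilon$ in time $T=T(n,1/\epsilon)$, with hypotheses that can be evaluated in time $V$. Then $k$-SLPN with noise rate $\eta$ can be solved in time*
$$O\big(n\log n\cdot(T+V/\epsilon^2)\big).$$
*In particular, if evaluating a hypothesis is counted as one step, as in [12], the time is*
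$$\tilde O\Big(n\cdot T\Big(n,\frac{2\cdot13^k}{1-2\eta}\Big)\Big).$$

**Proof.** Since $|S|\le k$, Lemma 4 supplies the hypothesis of Lemma 3. Lifting an example takes time $O(n)$, so the total time is $O\big(n\log n\cdot(T+(n+V)/\epsilon^2)\big)$. The term $n/\epsilon^2$ is $O(T)$ by Section 2. For the last statement, take $V=1$ and the largest permitted $\epsilon$. ◀

**Proof of Theorem 1.** Take $\eta$ from Assumption 1. Given $\epsilon$, take the largest $k$ permitted by Theorem 5, so that $k=\Theta(\log(1/\epsilon))$. Then $k$-SLPN is solved in time $2^{O(k)}\,n\log n\cdot(T+V)$. Once $n$ and $k$ exceed suitable constants, Assumption 1 forces $T+V\ge n^{\Omega(k)}=n^{\Omega(\log(1/\epsilon))}$. ◀

The same calculation shows that, for constant $\eta$ and growing $k$, a learner with $T+V=n^{o(\log(1/\epsilon))}$ solves $k$-SLPN in time $n^{o(k)}$.

▶ **Remark 6** (Deterministic Labels)**.** The definition of agnostic learning in [12] refers to a target function, although the reduction there, like ours, supplies random labels. A learner that is guaranteed to work only for target functions also suffices, if we stop it after $T$ steps. Its guarantee is used only when $j\notin S$.

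For the analysis of that case, split $\mathbb{R}^n$ into $M$ cells of equal Gaussian measure. Give each cell an independent uniform $u\in[-1,1]$, and on that cell set $p(z)=\mathsf{sign}(\mathbb{E}[\ell\mid z]-u)$. The correlation of $p$ with the halfspace from Lemma 4 has mean strictly above $2\epsilon$ and variance at most $1/M$. So a trial on examples labeled by $p$ is correct with probability at least $3/5-o(1)$ as $M\to\infty$. With probability $1-o(1)$ the examples of a trial lie in distinct cells, and then their labels are distributed exactly as under $\mathcal{D}_j$. Letting $M\to\infty$ gives success probability at least $3/5$ on $\mathcal{D}_j$.

## 4 Conclusion and Open Problems

We reduced sparse noisy parity to agnostic learning of Gaussian halfspaces using the single identity (1). The Gaussian density entered only in the numerical bound on $\mathbb{E}\,\psi(a)$. The same proof therefore works for $\mu^n$, where $\mu$ is any fixed symmetric, atomless distribution on $\mathbb{R}$ that can be sampled at unit cost. One only replaces $1/13$ by a positive constant smaller than $\mathbb{E}\,\psi(|g_1/g_2|)$, with $g_1,g_2$ drawn independently from $\mu$.

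For sufficiently small $\epsilon$, lattice assumptions give lower bounds whose exponent is polynomial in $1/\epsilon$ [4]. We do not know whether noisy parities can do the same.

▶ **Question 1.** *Does Assumption 1 imply that agnostically learning halfspaces on the Gaussian distribution takes time $n^{(1/\epsilon)^{\Omega(1)}}$, say for $\epsilon\ge1/\log n$?*
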